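# Depth-Free Generalization Bounds for Trained GNNs in Transductive Node Classification: A View from Entropic Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

The Wasserstein distance between training and test representations is a good empirical predictor of generalization in graph neural networks (GNNs). Its theoretical control is much weaker, because the encoder is learned from the split and every added layer gives it another chance to memorize. In this work, we prove that depth contributes no capacity beyond the product of the layers' Lipschitz constants. On every graph, simultaneously for all averaging GNNs of width $d$, the normalized train–test Wasserstein distance and the margin generalization gap decay like $m^{-c/d}$, where $m$ is the size of the smaller side of the split. The bound does not depend on the depth, the graph, or the training algorithm, and its exponent is optimal up to the universal constant $c$. It follows from a structure theorem: a nonexpansive GNN of any depth is $\varepsilon$-close to a Simple Graph Convolution with only $(2d/\varepsilon)^{O(d)}$ ReLU units inserted. The proof uses entropic optimal transport to a Gaussian as a potential that no layer can increase. The bound fails if a single edge weight is allowed to be negative.

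## 1 Introduction

How depth affects the generalization of GNNs is not well understood. Standard analyses pay for each layer separately, so their bounds grow with depth even when every layer is 1-Lipschitz. For a multilayer perceptron this growth can be avoided, since a composition of 1-Lipschitz maps is one 1-Lipschitz map of the input. A GNN admits no such reduction. Nonlinear maps do not commute with aggregation, and the output at a node depends on a computation tree whose size is unbounded.

Our starting point is *Generalization Bounds for GNNs in Transductive Node Classification: A View from Optimal Transport*, cited below as [OT] (see also Park et al., 2026). It bounds the transductive generalization gap by Wasserstein distances between representations, and observes that these quantities track the gap at all tested depths.

Its theorems do not explain this observation for trained encoders. The right-hand side of its global bound is always at least one (Section 4.1). The proof of its class-wise bound takes a supremum over classifiers while holding the encoder fixed. Its analysis of depth concerns only the linear Simple Graph Convolution (SGC). This leaves a basic question: **can a trained GNN use its depth to separate the training nodes from the test nodes?**

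We show that it cannot, at any given width and Lipschitz budget. A fixed representation in $\mathbb R^d$ can have train–test distance of order $m^{-1/d}$. We prove that the supremum over all normalized encoders of width $d$ is at most of order $m^{-c/d}$, whatever their depth and whatever the graph. The reason is that averaging and contraction both consume a bounded geometric resource. A deep network can therefore do only a bounded amount of nonlinear work, and the rest of its computation is SGC.

## 2 Related Work

**Representation-based generalization bounds** Chuang et al. (2021) bound the generalization gap by optimal transport costs in the feature space of a fixed encoder, and [OT] carries this approach to the transductive setting. We control the same kind of quantity uniformly over learned encoders.

**Generalization bounds for GNNs** Norm-based bounds were given by Garg et al. (2020), Liao et al. (2021), and Esser et al. (2021). Martirosyan et al. (2026) reduce the amplification caused by the graph operator in spectral GNNs. Levie (2023), Rauchwerger et al. (2024), Vasileiou et al. (2025), and Amran et al. (2026) treat Lipschitz message passing by covering a space of graphs or computation trees, at a given depth. We know of no earlier bound for Lipschitz layers that decays polynomially in the sample size uniformly in both the depth and the graph.

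**Depth-independent bounds** Without aggregation, depth independence follows from the theory of Lipschitz classifiers (von Luxburg & Bousquet, 2004). Golowich et al. (2018) remove depth under Schatten-norm constraints by merging the layers above a nearly rank-one matrix into one Lipschitz function. Aggregation prevents this merging. Our argument is a compression argument in the sense of Arora et al. (2018). Chen & Goldberg (2018) prove a related horizon-free approximation for the scalar recursion of optimal stopping.

**Gaussian comparison and entropic transport** Monotonicity of mean width under contractions is classical (Sudakov–Fernique; Alexander, 1985), and Manselli & Pucci (1991) use mean width as a Lyapunov function. We use the soft-max interpolation of Chatterjee (2005). Our potential is the dual objective of entropic transport (Cuturi, 2013), updated one coordinate at a time as in Altschuler et al. (2017).

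## 3 Preliminaries

**Generalization bound in transductive learning** A graph has $N$ nodes with features $\mathbf x_i\in\mathbb R^F$, $\|\mathbf x_i\|\le1$. A fixed set of $m+u\le N$ nodes has labels $y_i\in[K]$. It is split uniformly at random into $\mathcal I_{\rm train}$ of size $m$ and $\mathcal I_{\rm test}$ of size $u$. For a score function $f$, the margin is $\rho_f(z,y)=f_y(z)-\max_{y'\ne y}f_{y'}(z)$. We write $R_u$ for the fraction of test nodes with margin at most $0$, and $R_{m,\gamma}$ for the fraction of training nodes with margin at most $\gamma$.

**Graph neural networks** Let $\mathbf P_1,\dots,\mathbf P_L$ be row-stochastic matrices fixed before the split. An example is the mean aggregation $\tilde{\mathbf D}^{-1}\tilde{\mathbf A}$, where $\tilde{\mathbf A}$ is the adjacency matrix with self-loops and $\tilde{\mathbf D}=\mathrm{diag}(\tilde d_i)$ is its degree matrix. An encoder of width $d$ computes
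$$h_0(i)=\mathbf W\mathbf x_i,\qquad h_t(i)=\psi_t\big((\mathbf P_th_{t-1})(i)\big),\qquad \phi(i)=h_L(i),$$
where $\mathbf W\in\mathbb R^{d\times F}$ and the maps $\psi_t:\mathbb R^d\to\mathbb R^d$ are arbitrary. It is *normalized* if $\|\mathbf W\|_2\le1$ and each $\psi_t$ is 1-Lipschitz with $\psi_t(0)=0$. Its states then lie in the unit ball $\mathbb B\subset\mathbb R^d$.

**Wasserstein distance** For a node set $\mathcal I$, let $\phi_\#\mu_{\mathcal I}$ be the empirical distribution of $(\phi(i))_{i\in\mathcal I}$. The distance $\mathcal W_1$ is the least expected Euclidean distance over all couplings.

**Standard tools** Throughout, $g$ is a standard Gaussian vector. We use the following facts; see Vershynin (2018, Chapters 4 and 7) for the first three.

1. A subset of the unit ball of a $D$-dimensional normed space has an $\varepsilon$-net of size at most $(3/\varepsilon)^D$, for $\varepsilon\le1$.
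2. The Gaussian width $w(A)=\mathbb E\max_{x\in A}\langle g,x\rangle$ equals $w(\operatorname{conv}A)$ and does not increase under 1-Lipschitz maps (Sudakov–Fernique).
3. If $H^s$ is a centered Gaussian vector whose covariance $C^s$ is affine in $s$, and $f$ is smooth with bounded Hessian, then $\frac{d}{ds}\mathbb Ef(H^s)=\frac12\sum_{a,b}\dot C_{ab}\,\mathbb E\,\partial_a\partial_bf(H^s)$.
4. A Lipschitz map from a subset of $\mathbb R^d$ to $\mathbb R^d$ extends to $\mathbb R^d$ with the same constant (Kirszbraun).
5. The mean of $m$ values in $[0,1]$ sampled without replacement exceeds its expectation by $t$ with probability at most $e^{-2mt^2}$ (Hoeffding, 1963).

## 4 Depth-Free Wasserstein Bounds in Transductive Learning

**Setup** As in [OT], we measure rates of change on the data, so they are exactly computable. Let $M_t$ be the Lipschitz constant of $\psi_t$ on the $N$ inputs it actually receives, and put
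$$M(\phi)=\|\mathbf W\|_2\prod_{t=1}^LM_t .$$
Let $M(f)$ be the largest Lipschitz constant of the functions $\rho_f(\cdot,y)$ on the embedded nodes. Write $\mathcal I_{{\rm train},y}$ and $\mathcal I_{{\rm test},y}$ for the nodes of class $y$ on each side, $m_y=|\mathcal I_{{\rm train},y}|$, and $m_*=\min\{m,u\}$.

### 4.1 Theoretical Analysis

---

**Theorem 4.1** (Depth-free Wasserstein bound for trained encoders). *There are universal constants $C,c>0$ with the following property. Fix the features, the labels, the width $d$, the depth $L$, and the row-stochastic matrices $\mathbf P_t$. For $\delta\in(0,1)$, put*
$$\mathcal E=C\left[d\Big(\frac K{m_*}\Big)^{c/d}+\sqrt{\frac{dF\log(2m_*)+\log(2/\delta)}{m_*}}\right].$$
*With probability at least $1-\delta$ over the split, for all encoders $\phi$, all classifiers $f$, and all $\gamma>0$,*
$$\mathcal W_1\big(\phi_\#\mu_{\math.I_{\rm train}},\phi_\#\mu_{\mathcal I_{\rm test}}\big)\le M(\phi)\,\mathcal E,\tag{1}$$
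$$\sum_y\frac{m_y}m\,\mathcal W_1\big(\phi_\#\mu_{\mathcal I_{{\rm train},y}},\phi_\#\mu_{\mathcal I_{{\rm test},y}}\big)\le4M(\phi)\,\mathcal E,\tag{2}$$
$$R_u(f\circ\phi)\le R_{m,\gamma}(f\circ\phi)+\max\Big\{1,\frac{M(f)M(\phi)}\gamma\Big\}\,\mathcal E.\tag{3}$$
*The sum in (2) runs over classes present on both sides.*

*The same statement holds for bias-free ReLU GCNs with the symmetric normalization $\tilde{\mathbf D}^{-1/2}\tilde{\mathbf A}\tilde{\mathbf D}^{-1/2}$, taking $M(\phi)=(\tilde d_{\max}/\tilde d_{\min})^{1/2}\prod_t\|\mathbf W^{(t)}\|_2$.*

---

The proof is in Appendix A.1. The quantity $\mathcal E$ involves neither the depth, the number of nodes, the degrees, nor the spectrum of the graph. Each $\psi_t$ may itself be a network with arbitrarily many parameters, and any training algorithm is allowed. To select $L$ after seeing the split, replace $\delta$ by $\delta/(L(L+1))$.

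For comparison, the constant $M$ in the global bound of [OT] is a maximum over all candidate test labels. Each test node $j$ has a label with nonpositive margin. Hence $M\|\phi(i)-\phi(j)\|$ is at least the margin of every training node $i$, which forces $R_{m,\gamma}+M\mathcal W_1/\gamma\ge1$. In contrast, the last term of (3) tends to zero when $M(f)M(\phi)/\gamma$ is bounded.

---

**Proposition 4.2** (Sharpness).

*(a) For $F=d$ and every $N$, there are features and a fixed normalized encoder whose train–test distance is at least $N^{-1/d}$ for every split.*

*(b) Let $\mathbf P$ be the cyclic shift on $N$ nodes with one entry changed from $1$ to $-1$. With $d=F=1$ and constant features, every split admits a normalized encoder of depth $N$ with aggregation $\mathbf P$ whose train–test distance is $1$.*

---

The proof is in Appendix A.2. Part (a), with $m=u=N/2$, shows that the exponent in Theorem 4.1 is optimal up to the constant $c$. In part (b), the matrix $\mathbf P$ has norm one on every $\ell_p$. Thus no argument that uses only operator norms of the aggregation can prove Theorem 4.1.

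## 5 Analyzing the Role of Depth in GNN Generalization

Theorem 4.1 rests on a description of what deep GNNs can compute. We show that they are close to SGC with a bounded number of nonlinear operations.

### 5.1 Theoretical Analysis

For $a,b,c\in[n]$ with $a\ne b$, define a *gate* on probability vectors $p\in\mathbb R^n$ by
$$\Gamma_{abc}(p)=p+\min\{p(a),p(b)\}\,(2\mathbf e_c-\mathbf e_a-\mathbf e_b).$$
A gate uses one ReLU unit, since $\min\{s,t\}=s-(s-t)_+$.

A *gated SGC* starts from a one-hot vector $p_i$ at each node and applies $\mathbf P_1,\dots,\mathbf P_L$ in order. Gates may be inserted anywhere in this sequence, and each gate acts on all nodes. The output is $\hat\phi(i)=\sum_ap_i(a)z_a$ for some $z_1,\dots,z_n\in\mathbb B$. For a probability vector $\omega$ on the nodes, write $\|\phi\|_\omega^2=\sum_i\omega_i\|\phi(i)\|^2$.

---

**Theorem 5.1** (Deep GNNs reduce to gated SGC). *There is a universal constant $C_1$ with the following property. For every $d$ and $\varepsilon\in(0,1)$, there are integers $n,k\le(2d/\varepsilon)^{C_1d}$ and a quantizer $Q:\mathbb B\to[n]$ such that, for every graph, depth, probability vector $\omega$, and normalized encoder $\phi$ of width $d$, some gated SGC with inputs $\mathbf e_{Q(h_0(i))}$ and at most $k$ gates satisfies*
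$$\|\phi-\hat\phi\|_\omega\le\varepsilon .$$

---

The proof, in Appendix A.3, represents each node as a mixture of finitely many *anchors*, which pass through the maps $\psi_t$ without being aggregated. Error arises when a layer contracts two anchors in the same mixture. A gate removes a troublesome pair by replacing it with its midpoint.

We identify troublesome pairs by coupling the anchors to a Gaussian vector. If two anchors have dissimilar conditional Gaussian laws, merging them lowers a bounded potential, so this happens rarely. If their laws are similar, contracting them raises the overlap of those laws, and the total available increase is limited.

Naming the positions of the gates would cost $k\log L$ bits. A rounding argument (Appendix A.4) removes this last dependence on depth.

---

**Corollary 5.2** (Depth-free covering numbers). *For fixed features, matrices $\mathbf P_t$, and $\omega$, the outputs of all normalized encoders of width $d$ have a $\mathbb B$-valued $4\varepsilon$-cover $\mathcal C$ in $\|\cdot\|_\omega$ with*
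$$\log|\mathcal C|\le dF\log(3/\varepsilon)+(2d/\varepsilon)^{C_2d},$$
*where $C_2$ is universal.*

---

### 5.2 Connections to Prior Oversmoothing Work

Oversmoothing results (Oono & Suzuki, 2020; Theorem 6.1 of [OT]) show that deep representations become simple because they collapse, at a rate set by a spectral gap. Theorem 5.1 needs neither collapse nor a gap. It applies to disconnected and slowly mixing graphs, where classes can remain separated at very large depth.

It also gives a precise sense in which SGC (Wu et al., 2019) is a proxy for nonlinear GNNs. Take $\omega$ uniform. Replacing $\phi$ by $\hat\phi$ changes the Wasserstein distance between any two sets of at least $\alpha N$ nodes by at most $2\varepsilon/\sqrt\alpha$. Thus the gated SGC reproduces both the intra-class concentration and the inter-class separation studied in [OT].

## 6 Conclusion

At fixed width and Lipschitz budget, trained averaging GNNs generalize at a polynomial rate that depends on neither their depth nor the graph. Their nonlinear computation can be compressed into boundedly many ReLU units.

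The constant $c$ produced by the proof is small, so the bound is not numerically useful at benchmark scale. Whether the exact exponent is $1/d$ for $d\ge3$ remains open. The theorem does not cover learned attention weights or the skip connections of GraphSAGE and GCNII.

## A Proofs

### A.1 Proof of the Depth-Free Wasserstein Bound

We deduce Theorem 4.1 from Corollary 5.2, which is proved independently in A.3 and A.4.

**Normalization.** Suppose $M(\phi)>0$. Redefine each $\psi_t$ away from its $N$ inputs so that it is $M_t$-Lipschitz on $\mathbb R^d$. Put
$$b_0=0,\qquad b_t=\psi_t(b_{t-1}),\qquad \sigma_t=\|\mathbf W\|_2M_1\cdots M_t .$$
The matrix $\mathbf W/\sigma_0$ and the maps $z\mapsto(\psi_t(b_{t-1}+\sigma_{t-1}z)-b_t)/\sigma_t$ define a normalized encoder $\bar\phi$. Row-stochastic matrices commute with translations, so $\phi=b_L+M(\phi)\bar\phi$. If $M(\phi)=0$, then $\phi$ is constant and we take $\bar\phi=0$.

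For sets $S,S'$ of labeled nodes, let $\mathcal W^{\rm lab}_{\bar\phi}(S,S')$ be the optimal transport cost between their empirical distributions of $(\bar\phi(i),y_i)$, with cost $\|z-z'\|+\mathbb 1_{y\ne y'}$. Put
$$Y(S,S')=\sup_{\bar\phi}\mathcal W^{\rm lab}_{\bar\phi}(S,S')\le3 .$$
We show that $Y(\mathcal I_{\rm train},\mathcal I_{\rm test})\le\mathcal E$ with probability at least $1-\delta$.

**A balanced split.** Let $S$ be the smaller side of the split, and let $S'$ be a uniformly random subset of the other side of size $m_*$. Condition on $S\cup S'$, so that $S$ is a uniformly random half of this set. Take the cover $\mathcal C$ of Corollary 5.2 with $\omega$ uniform on $S\cup S'$.

Partition $\mathbb B$ into at most $(3/\varepsilon)^d$ cells of diameter at most $2\varepsilon$. Replacing $\bar\phi$ by its approximant in $\mathcal C$ changes $\mathcal W^{\rm lab}$ by at most $8\varepsilon$. Therefore
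$$Y(S,S')\le10\varepsilon+3\max_{\hat\phi\in\mathcal C}\mathrm{TV}(\hat\phi),$$
where $\mathrm{TV}(\hat\phi)$ is the total variation distance between the distributions of (cell, label) on $S$ and on $S'$.

This maximum is the largest value of $(|U\cap S|-|U\cap S'|)/m_*$ over at most $e^H$ fixed node sets $U$. Here we can take
$$H=dF\log(3/\varepsilon)+K(2d/\varepsilon)^{C_3d}$$
with a universal $C_3\ge2$. Each such value exceeds $t$ with probability at most $e^{-m_*t^2/2}$. With $Y_0=10\varepsilon+3\sqrt{2H/m_*}$, a union bound gives
$$\Pr\{m_*(Y(S,S')-Y_0)_+^2/18>x\}\le e^{-x}\qquad(x\ge0).$$
Hence
$$\mathbb E\exp\big(m_*(Y(S,S')-Y_0)_+^2/36\big)\le2.\tag{4}$$

**The original split.** Transport cost is convex in each marginal, so $Y(\mathcal I_{\rm train},\mathcal I_{\rm test})\le\mathbb E[Y(S,S')\mid S]$. By Jensen's inequality, (4) also holds for the original split. By Markov's inequality, with probability at least $1-\delta$,
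$$Y(\mathcal I_{\rm train},\mathcal I_{\rm test})\le Y_0+6\sqrt{\log(2/\delta)/m_*}.$$
Choose $\varepsilon=2d(K/m_*)^{1/(2C_3d)}$. If $\varepsilon\ge1$, the trivial bound $Y\le3$ suffices. Otherwise
$$\sqrt{K(2d/\varepsilon)^{C_3d}/m_*}=(K/m_*)^{1/4}\le\varepsilon,\qquad \log(3/\varepsilon)\le\log(2m_*).$$
This gives $Y\le\mathcal E$ with $c=1/(2C_3)$.

**The three inequalities.** Dropping the labels gives (1).

For (2), choose for each class present on both sides an optimal Kantorovich potential $v_y$ for $\bar\phi$, with $v_y(0)=0$. Put $v_y=0$ for the other classes. The function $(z,y)\mapsto v_y(z)$ is bounded by $1$ and is 2-Lipschitz for the labeled cost. The normalized left side of (2) is therefore at most
$$2Y+\sum_y\Big|\frac{m_y}m-\frac{|\mathcal I_{{\rm test},y}|}u\Big|\le4Y.$$

For (3), use the ramp loss $\min\{1,(1-\rho_f/\gamma)_+\}$. It lies between the zero-one loss and the margin loss. On the embedded nodes, it is $\max\{1,M(f)M(\phi)/\gamma\}$-Lipschitz for the labeled cost.

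**Symmetric normalization.** We have $\tilde{\mathbf D}^{-1/2}\tilde{\mathbf A}\tilde{\mathbf D}^{-1/2}=\tilde{\mathbf D}^{1/2}\mathbf P\tilde{\mathbf D}^{-1/2}$ with $\mathbf P=\tilde{\mathbf D}^{-1}\tilde{\mathbf A}$. Since ReLU is positively homogeneous, the GCN output at node $i$ is
$$M(\phi)\,(\tilde d_i/\tilde d_{\max})^{1/2}\,\bar\phi(i),$$
where $\bar\phi$ is a normalized encoder with aggregation $\mathbf P$ and features $(\tilde d_{\min}/\tilde d_i)^{1/2}\mathbf x_i$. Multiplying each node's output by a fixed number in $[0,1]$ preserves covers. The argument above therefore applies unchanged. ∎

### A.2 Proof of Sharpness

(a) By volume comparison, a maximal $s$-separated subset of $\mathbb B$ has at least $s^{-d}$ points. Choose $N$ features that are $N^{-1/d}$-separated, and let $\mathbf W$, $\mathbf P_t$, and $\psi_t$ be identities.

(b) Start with the value $1$ at every node, and let each $\psi_t$ be either $|z|$ or $\max\{z,0\}$. Both maps fix nonnegative numbers. In $N$ steps, each value crosses the negative edge exactly once, at its own step, and returns to its starting node. The choice of $\psi_t$ at that step sets this value to $1$ or $0$ and affects no other. The output can therefore be the indicator of the training set. ∎

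### A.3 Proof of the Reduction to Gated SGC

Fix a normalized encoder and a parameter $\theta\in(0,1)$, to be chosen at the end. Put
$$T=\theta^4,\qquad r=\theta^3,\qquad\beta=\frac{\theta^{10}}{64},\qquad n=\big\lceil(32\sqrt d/\beta)^{2d+1}\big\rceil,\qquad\zeta=\frac{\theta^2}{n^2}.$$

#### Step 1: A bounded number of anchors

An *anchor* is a point placed in $\mathbb B$ at some time $t\ge0$ and then moved by $\psi_{t+1},\psi_{t+2},\dots$, without aggregation.

**Lemma A.1.** *There is a family of at most $n$ anchors, including a fixed $\beta$-net of $\mathbb B$ at time $0$, such that at every time the midpoint of any two anchors present is within $2\beta$ of an anchor present.*

*Proof.* Let $A\subset\mathbb B$ be compact and convex, and let $\Psi$ be 1-Lipschitz with $\Psi(0)=0$. Call $\Psi$ *almost affine on $A$* if
$$\Big\|\Psi\Big(\sum_j\alpha_jx_j\Big)-\sum_j\alpha_j\Psi(x_j)\Big\|\le\beta$$
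for all convex combinations of points of $A$. We claim that otherwise
$$w(A)-w(\Psi A)\ge\frac\beta{32}\Big(\frac\beta{16\sqrt d}\Big)^d.\tag{5}$$

Take a violating combination. Put $v=\sum\alpha_jx_j$ and $v'=\sum\alpha_j\Psi(x_j)$, and let
$$z=\frac{\Psi v+v'}2,\qquad h=\frac{\|\Psi v-v'\|}2>\frac\beta2 .$$
The set $A'=\{(x,\Psi x)/\sqrt2:x\in A\}$ is a 1-Lipschitz image of $A$, and its convex hull contains $(v,v')/\sqrt2$. For $x\in A$,
$$\frac{\|v-x\|^2+\|v'-\Psi x\|^2}2\ge\frac{\|\Psi v-\Psi x\|^2+\|v'-\Psi x\|^2}2=\|z-\Psi x\|^2+h^2 .$$
Hence the map sending $(x,\Psi x)/\sqrt2$ to $(\Psi x,0)$, and $(v,v')/\sqrt2$ to $(z,h)$, is 1-Lipschitz into $\mathbb R^{d+1}$. By Sudakov–Fernique,
$$w(A)\ge w\big((\Psi A\times\{0\})\cup\{(z,h)\}\big)\ge w(\Psi A)+\mathbb E(hg_0-2\|g\|)_+ ,$$
where $g_0$ is an independent standard Gaussian scalar. The event $\{g_0\ge1,\ \|g\|\le\beta/8\}$ has probability at least $\frac18(\beta/(16\sqrt d))^d$, and on it $hg_0-2\|g\|\ge\beta/4$. This proves (5).

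Write $\Psi_{s,t}=\psi_t\circ\dots\circ\psi_{s+1}$, and start with $t_0=0$ and $A_0=\mathbb B$. Let $t_{j+1}$ be the first $t\le L$, if there is one, at which $\Psi_{t_j,t}$ is not almost affine on $A_j$. Put $A_{j+1}=\operatorname{conv}\Psi_{t_j,t_{j+1}}(A_j)$. Since $w(\mathbb B)\le\sqrt d$, inequality (5) allows at most $(32\sqrt d/\beta)^{d+1}$ such times.

At each time $t_j$, place a $\beta$-net of $A_j$ of size at most $(3/\beta)^d$. This uses at most $n$ anchors in total. From time $t_j$ until the next such time, all anchors lie in $\Psi_{t_j,t}(A_j)$. The midpoint of $\Psi_{t_j,t}(x)$ and $\Psi_{t_j,t}(x')$ is within $\beta$ of $\Psi_{t_j,t}((x+x')/2)$, which is within $\beta$ of an anchor. ∎

Label the anchors by elements of $[n]$, starting with the initial net. Let $z_a$ be the current position of anchor $a$. Let $Q$ map each point of $\mathbb B$ to a nearest point of the initial net.

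#### Step 2: The simulation

Define node weights backwards by $\omega^{(L)}=\omega$ and $\omega^{(t-1)}=\omega^{(t)}\mathbf P_t$. In the rest of this proof, $\omega_i$ denotes the current weight, which changes from $\omega_i^{(t-1)}$ to $\omega_i^{(t)}$ when $\mathbf P_t$ is applied.

Each node carries a probability vector $p_i$ on the anchors, initially $\mathbf e_{Q(h_0(i))}$. Put
$$\nu_a=\sum_i\omega_ip_i(a),\qquad\kappa_{ab}=\sum_i\omega_ip_i(a)p_i(b).$$
Then $\sum_b\kappa_{ab}=\nu_a$, and aggregation does not change $\nu$.

We also keep auxiliary weights $\lambda_a\ge0$, which are positive exactly when $\nu_a>0$. Initially $\lambda=\nu$. They are used only to choose the gates. Define
$$Z(g)=\sum_a\lambda_ae^{\langle g,z_a\rangle/T},\qquad G_a(g)=\frac{\lambda_ae^{\langle g,z_a\rangle/T}}{Z(g)},\qquad\bar G_a=\mathbb EG_a,$$
$$q_a=\frac{G_a}{\max\{\bar G_a,\nu_a/2\}},\qquad o_{ab}=\mathbb E\frac{q_aq_b}{q_a+q_b},$$
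with $0/0=0$. Since $\mathbb Eq_a\le1$, the *overlap* $o_{ab}$ lies in $[0,\frac12]$. The function $st/(s+t)$ is 1-Lipschitz in each argument. Hence $o_{ab}$ is 1-Lipschitz in each of $q_a$ and $q_b$ for the norm $\|q\|_{L^1}=\mathbb E|q(g)|$.

We track four quantities:
$$\Phi=\mathbb E\log Z+\sum_a\nu_a\log\frac{\nu_a}{\lambda_a},\qquad V=\sum_a\nu_a\|z_a\|^2,$$
$$\Xi=\Phi+\frac V{r^2},\qquad S=\sum_{a,b}\kappa_{ab}o_{ab}.$$
Jensen's inequality gives $\Phi\ge0$, and clearly $0\le S\le\frac12$. Initially $\Phi\le\sqrt d/T$, so
$$\Xi\le B:=2\sqrt d\,\theta^{-6}.$$

Call the state *balanced* if $\bar G_a\ge\nu_a/2$ for all $a$. In a balanced state, $\mathbb Eq_a=1$ whenever $\nu_a>0$. Call a pair $(a,b)$ *close* if $\|z_a-z_b\|\le r$ and $o_{ab}\ge\frac14$. In a balanced state, $(a,a)$ is close whenever $\nu_a>0$.

For $t=1,\dots,L$, do the following.

1. **Aggregation.** Replace $p$ by $\mathbf P_tp$.
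2. Repeat the next two operations until neither applies.
   - **Doubling.** If $\bar G_a<\nu_a/2$ for some $a$, double $\lambda_a$.
   - **Gate.** If the state is balanced and some pair $(a,b)$ that is not close has $\kappa_{ab}>\zeta$, choose an anchor $c$ within $2\beta$ of its midpoint. Apply $\Gamma_{abc}$ to all nodes, and update $\lambda$ as below.
3. **Layer.** Replace each $z_a$ by $\psi_t(z_a)$. Add any new anchors with zero weight.

The *mass* of a gate is $\eta=\sum_i\omega_i\min\{p_i(a),p_i(b)\}$, so $\eta\ge\kappa_{ab}>\zeta$. Using the quantities before the gate, put
$$\Lambda(z)=\log\mathbb E\big[e^{\langle g,z\rangle/T}/Z(g)\big].$$
The update multiplies $\lambda_a$ by $1-\eta/\nu_a$ and $\lambda_b$ by $1-\eta/\nu_b$, and then adds $2\eta e^{-\Lambda(z_c)}$ to $\lambda_c$.

Below, a prime denotes the value of a quantity after the operation under discussion.

#### Step 3: One layer

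For a layer operation, put $\Delta_{ab}=\|z_a-z_b\|^2-\|z_a'-z_b'\|^2\ge0$.

**Lemma A.2.** *A layer operation applied in a balanced state satisfies $D:=\Phi-\Phi'\ge0$ and*
$$\sum_{(a,b)\ {\rm close}}\kappa_{ab}\Delta_{ab}\le136\,T^2(S'-S+32D)+128\,r^2D .$$

*Proof.* Only anchors with $\nu_a>0$ matter. Let $\tilde g$ be an independent copy of $g$, and put
$$H_a^s=\big(\sqrt{1-s}\,\langle g,z_a\rangle+\sqrt s\,\langle\tilde g,z'_a\rangle\big)/T,\qquad0\le s\le1 .$$
Then $\mathbb E(H_a^s-H_b^s)^2=(\|z_a-z_b\|^2-s\Delta_{ab})/T^2$. For a function $f$ whose Hessian is bounded and has zero row sums, Gaussian interpolation therefore gives
$$\frac d{ds}\mathbb Ef(H^s)=\frac1{4T^2}\,\mathbb E\langle\Delta,\nabla^2f\rangle.\tag{6}$$

Regard $Z=\sum_a\lambda_ae^{H_a}$ and $G_a=\lambda_ae^{H_a}/Z$ as functions of $H$, and let $\bar G_a$ keep its value at $s=0$. Write $\Delta(\alpha,\alpha')=\sum_{a,b}\Delta_{ab}\alpha_a\alpha'_b$. Note that $\Delta$ has zero diagonal.

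Since $\nabla^2\log Z=\operatorname{diag}G-GG^\top$, formula (6) gives
$$D=\frac1{4T^2}\int_0^1\mathbb E\,\Delta(G,G)\,ds\ge0 .$$
Similarly,
$$\langle\Delta,\nabla^2G_a\rangle=2G_a[\Delta(G,G)-\Delta(\mathbf e_a,G)].$$
Define
$$R_a=\frac1{2T^2\bar G_a}\int_0^1\mathbb E\,G_a\big[\Delta(\mathbf e_a,G)+\Delta(G,G)\big]\,ds,\qquad R_{ab}=R_a+R_b .$$
Then, for all $s$,
$$\big|\mathbb EG_a(H^s)/\bar G_a-1\big|\le R_a.\tag{7}$$
Also $\sum_a\bar G_aR_a=4D$, so balance gives
$$\sum_{a,b}\kappa_{ab}R_{ab}=2\sum_a\nu_aR_a\le16D.\tag{8}$$

Fix $a\ne b$. Put
$$v_a=\frac{G_a}{\bar G_a},\qquad v_b=\frac{G_b}{\bar G_b},\qquad f=\frac{v_av_b}{v_a+v_b},\qquad o(s)=\mathbb Ef(H^s),$$
so that $o(0)=o_{ab}$. Let $\alpha$ be the probability vector on $\{a,b\}$ with $\alpha_a=v_b/(v_a+v_b)$. For positive constants $c_a,c_b$, we have $1/f=Z\,(c_ae^{-H_a}+c_be^{-H_b})$. Therefore
$$\nabla^2f=f\big[(\alpha-G)(\alpha-G)^\top-(\operatorname{diag}\alpha-\alpha\alpha^\top)-(\operatorname{diag}G-GG^\top)\big],$$
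and
$$\langle\Delta,\nabla^2f\rangle=2f\big[2\alpha_a\alpha_b\Delta_{ab}-\Delta(\alpha,G)+\Delta(G,G)\big].$$
Since $f\le\min\{v_a,v_b\}$, we have $f\Delta(\alpha,G)\le v_a\Delta(\mathbf e_a,G)+v_b\Delta(\mathbf e_b,G)$. Integrating (6) yields
$$o(s)\ge o_{ab}-R_{ab}\quad\text{for all }s,\qquad o(1)\ge o_{ab}-R_{ab}+U_{ab},\tag{9}$$
where
$$U_{ab}=\frac{\Delta_{ab}}{T^2}\int_0^1\mathbb E[f\alpha_a\alpha_b]\,ds\ge0 .$$
For $a=b$, the inequalities (9) hold with $U_{aa}=0$, by (7).

After the layer, the normalizer of $G_a$ is $\max\{\bar G_a',\nu_a/2\}$. It is at least $\bar G'_a$. By (7) and balance, it differs from $\bar G_a$ by at most $R_a\bar G_a$. Renormalizing therefore changes $v_a$ by at most $R_a$ in $L^1$, so $o'_{ab}\ge o(1)-R_{ab}$. With (8) and (9), we obtain
$$\sum_{a,b}\kappa_{ab}U_{ab}\le S'-S+32D.\tag{10}$$

Now let $(a,b)$ be close with $a\ne b$. If $R_{ab}>\frac18$, then $\Delta_{ab}\le r^2\le8r^2R_{ab}$.

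Otherwise, (9) and (7) give $o(s)\ge\frac18$ and $\mathbb E(v_a+v_b)\le\frac{17}8$ for all $s$. Since $\alpha_a\alpha_b=f/(v_a+v_b)$, Cauchy–Schwarz gives
$$\mathbb E[f\alpha_a\alpha_b]\ge\frac{o(s)^2}{\mathbb E(v_a+v_b)}\ge\frac1{136}.$$
In both cases $\Delta_{ab}\le136\,T^2U_{ab}+8r^2R_{ab}$. Summing, and using (8) and (10), proves the lemma. ∎

#### Step 4: The total budget

**Lemma A.3.** *The simulation terminates. Over the whole run,*
$$\sum_{\rm gates}\eta\le4B,\qquad\sum_{\rm layers}D\le2\sqrt d\,\theta^{-4},\qquad\sum_{\rm layers}(S'-S)=O\big(B\log(n+1)\big).$$

*Proof.* **The potential $\Xi$ never increases.** Aggregation leaves $\Phi$ and $V$ unchanged. A layer increases neither, by Lemma A.2 and the inequality $\|\psi_t(z)\|\le\|z\|$. A doubling gives
$$\Xi-\Xi'=\nu_a\log2-\mathbb E\log(1+G_a)\ge\nu_a\log2-\bar G_a\ge\nu_a/6\ge\bar G_a/3.\tag{11}$$

For a gate, put $s_a=\bar G_a/\nu_a$ and $\chi(s)=s-1-\log s\ge0$. Note that $\bar G_a=\lambda_ae^{\Lambda(z_a)}$. First,
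$$\mathbb E\log(Z'/Z)\le\mathbb E(Z'/Z-1)=\eta(2-s_a-s_b).$$
Removing mass from $a$ preserves the ratio $\nu_a/\lambda_a$. It therefore lowers $\sum\nu\log(\nu/\lambda)$ by $\eta(\Lambda(z_a)-\log s_a)$, and likewise for $b$. By the log-sum inequality, adding mass to $c$ raises this sum by at most $2\eta\Lambda(z_c)$. Hence
$$\Phi-\Phi'\ge\eta\big[\chi(s_a)+\chi(s_b)+\Lambda(z_a)+\Lambda(z_b)-2\Lambda(z_c)\big].$$

By Gaussian integration by parts, $\nabla\Lambda(z)$ is $T^{-2}$ times a weighted average over $g$ of $z-\sum_jG_j(g)z_j$. Thus $\Lambda$ is $2/T^2$-Lipschitz on $\mathbb B$. Put
$$J=\Lambda(z_a)+\Lambda(z_b)-2\Lambda\Big(\frac{z_a+z_b}2\Big).$$
Since $z_c$ is within $2\beta$ of the midpoint,
$$\Phi-\Phi'\ge\eta\big[\chi(s_a)+\chi(s_b)+J-8\beta/T^2\big],\qquad V-V'\ge\eta\big[\tfrac12\|z_a-z_b\|^2-8\beta\big].\tag{12}$$

The state is balanced, so $q_a=e^{\langle g,z_a\rangle/T-\Lambda(z_a)}/Z$. Cauchy–Schwarz gives
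$$e^{-J}=\big(\mathbb E\sqrt{q_aq_b}\big)^2\le2o_{ab}\le1 ,$$
so $J\ge0$. As the pair is not close, either $J>\log2$ or $\|z_a-z_b\|>r$. Moreover $8\beta/T^2+8\beta/r^2\le\frac14$. Thus
$$\Xi-\Xi'\ge\eta\big[\tfrac14+\chi(s_a)+\chi(s_b)\big].\tag{13}$$

Since $0\le\Xi\le B$, we get $\sum\eta\le4B$. In particular, there are at most $4B/\zeta$ gates. Between gates $\nu$ is fixed, so (11) allows only finitely many doublings, and the simulation terminates.

By (12), $\Phi$ can increase only at gates, and by at most $8\beta\eta/T^2$. Therefore
$$\sum_{\rm layers}D\le\frac{\sqrt d}T+\frac{32\beta B}{T^2}=2\sqrt d\,\theta^{-4}.$$

**Changes of $S$ at doublings and gates.** Put $\tau=\sum_j|\lambda_j'-\lambda_j|e^{\Lambda(z_j)}$, and set $\eta=0$ for a doubling. A doubling has $\tau=\bar G_a$, and a gate has $\tau\le\eta(s_a+s_b+2)$. Since $s\le2+2\chi(s)$, inequalities (11) and (13) give, in both cases,
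$$\tau\le24(\Xi-\Xi'),\qquad\eta\le4(\Xi-\Xi').$$

Pointwise in $g$,
$$\sum_j|G_j'-G_j|\le\frac2Z\sum_j|\lambda_j'-\lambda_j|e^{\langle g,z_j\rangle/T}.$$
Hence $\sum_j\|G_j'-G_j\|_{L^1}\le2\tau$.

Write $b_j=\max\{\bar G_j,\nu_j/2\}$. We have $b_j(q_j'-q_j)=(b_j-b_j')q_j'+G_j'-G_j$ and $\nu_j\le2b_j$. It follows that
$$\nu_j\|q_j'-q_j\|_{L^1}\le4\|G_j'-G_j\|_{L^1}+|\nu_j'-\nu_j| .$$
Also $\sum|\nu'-\nu|\le4\eta$ and $\sum|\kappa'-\kappa|\le8\eta$. Consequently,
$$|S'-S|\le\tfrac12\sum|\kappa'-\kappa|+2\sum_j\nu_j\|q_j'-q_j\|_{L^1}\le16\tau+12\eta\le432(\Xi-\Xi').$$
These operations change $S$ by at most $432B$ in total.

**Changes of $S$ at aggregations.** Draw $i\sim\omega^{(t)}$ and $j\sim\mathbf P_t(i,\cdot)$, so that $p_i'=\mathbb E[p_j\mid i]$. Then
$$\kappa-\kappa'=\mathbb E(p_j-p_i')(p_j-p_i')^\top .$$
The overlaps do not change, so $|S'-S|\le\frac12\mathbb E\|p_j-p_i'\|_1^2$.

Define
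$$E(p)=\sum_{a=1}^n\big(p(a)+\tfrac1n\big)\log\big(p(a)+\tfrac1n\big),\qquad\Omega=\sum_i\omega_iE(p_i).$$
Pinsker's inequality, applied to vectors of total mass $2$, gives $\Omega-\Omega'\ge\frac14\mathbb E\|p_j-p_i'\|_1^2$. Thus $|S'-S|\le2(\Omega-\Omega')$.

The partial derivatives of $E$ lie in an interval of length $\log(n+1)$. Hence $|E(p)-E(\tilde p)|\le\frac12\|p-\tilde p\|_1\log(n+1)$ for probability vectors. So $\Omega$ stays in an interval of length $\log(n+1)$, and a gate raises it by at most $2\eta\log(n+1)$. Doublings and layers leave it unchanged. Aggregations therefore change $S$ by at most $2(1+8B)\log(n+1)$ in total.

Finally, $S$ stays in $[0,\frac12]$. Its net change over the layer operations is at most $\frac12$ plus the two totals just bounded. ∎

#### Step 5: The approximation error

Let $\hat h_i=\sum_ap_i(a)z_a$, and let $h_i$ be the state of the true network at the same stage. Both lie in $\mathbb B$. Put $e=\sum_i\omega_i\|\hat h_i-h_i\|^2$. Initially $e\le\beta^2$.

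Aggregation does not increase $e$, by Jensen's inequality, and doubling does not affect it. A gate moves $\hat h_i$ by at most $4\beta\min\{p_i(a),p_i(b)\}$, so it raises $e$ by at most $16\beta\eta$.

For a layer, we use the variance identity familiar from proofs of Kirszbraun's theorem:
$$\|\hat h_i-h_i\|^2=\sum_ap_i(a)\|z_a-h_i\|^2-\frac12\sum_{a,b}p_i(a)p_i(b)\|z_a-z_b\|^2 .$$
The first sum does not increase under $\psi_t$. Hence $e'-e\le\frac12\sum_{a,b}\kappa_{ab}\Delta_{ab}$.

When a layer is applied, the state is balanced and every pair that is not close has $\kappa_{ab}\le\zeta$. The distance between two anchors never increases, so $\sum_{\rm layers}\Delta_{ab}\le4$ for each pair. Pairs that are not close therefore contribute at most $2\zeta n^2=2\theta^2$ over the whole run.

Close pairs are controlled by Lemmas A.2 and A.3. At the end of the run,
$$e\le\beta^2+64\beta B+2\theta^2+O\big(T^2B\log(n+1)\big)+O\big(r^2\sqrt d\,\theta^{-4}\big)=O\big(\sqrt d\,\theta^2\log(n+1)\big).$$
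Since $\log(n+1)=O(d\log(2d/\theta))$, we have $e=O(d^{5/2}\theta)$.

Choose $\theta=c_0\varepsilon^2/d^3$ with a small universal $c_0$. Then $e\le\varepsilon^2$, and both $n$ and $k=\lceil4B/\zeta\rceil$ are at most $(2d/\varepsilon)^{C_1d}$.

The vectors $p_i$ were changed only by aggregations and gates. With the final anchor positions as its readout, and $z_a=0$ for unused labels, the simulation is the required gated SGC. ∎

### A.4 Proof of the Covering Bound

First round $\mathbf W$ to an $\varepsilon$-net of the operator-norm unit ball. There are at most $(3/\varepsilon)^{dF}$ choices, and each output moves by at most $\varepsilon$. Next apply Theorem 5.1, at a further cost of $\varepsilon$. The initial one-hot array is now fixed. Round the readout vectors $z_a$ to an $\varepsilon$-net of $\mathbb B$. This has at most $(3/\varepsilon)^{dn}$ choices and costs $\varepsilon$.

Pad the list of gates to length $k$ with identities. There are at most $n^{3k}$ such lists. It remains to round the positions of the gates.

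Each gate is 4-Lipschitz in the Euclidean norm, since $1+\sqrt6<4$. Each $\mathbf P_t$ is nonexpansive from $\|\cdot\|_{\omega^{(t-1)}}$ to $\|\cdot\|_{\omega^{(t)}}$. Put $\xi=\varepsilon/(k4^k\sqrt n)$, and process the gates in order.

Suppose the preceding gate has been placed at time $s$, with $s=0$ for the first gate. For $t\ge s$, let $p^{(t)}$ be the array obtained by continuing from there with aggregations only. The energy
$$E_t=\|p^{(t)}\|^2_{\omega^{(t)}}\in[0,1]$$
is nonincreasing in $t$. If the next gate $\Gamma$ occurs at time $t$, move it to the first time $t'\ge s$ with $\lfloor E_{t'}/\xi^2\rfloor=\lfloor E_t/\xi^2\rfloor$. This preserves the order of the gates.

With $\mathbf R=\mathbf P_t\cdots\mathbf P_{t'+1}$, the variance decomposition gives
$$\sum_{i,j}\omega_i^{(t)}\mathbf R_{ij}\big\|p_j^{(t')}-p_i^{(t)}\big\|^2=E_{t'}-E_t\le\xi^2 .$$
Hence
$$\big\|\mathbf R\,\Gamma(p^{(t')})-\Gamma(p^{(t)})\big\|_{\omega^{(t)}}\le4\xi ,$$
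and the final array moves by at most $4^k\xi$. The readout is $\sqrt n$-Lipschitz, so moving all $k$ gates changes the output by at most $\varepsilon$.

Each new position is determined by the preceding choices and one integer in $[0,\xi^{-2}]$. We obtain a $4\varepsilon$-cover with
$$\log|\mathcal C|\le dF\log\frac3\varepsilon+dn\log\frac3\varepsilon+3k\log n+k\log(1+\xi^{-2})\le dF\log\frac3\varepsilon+\Big(\frac{2d}\varepsilon\Big)^{C_2d}.$$
This proves Corollary 5.2. ∎
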